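\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\tth}{\tilde\theta}

\title{Stability of Composite Adaptive Disturbance Rejection with IV-DREM\\ via a Cascade of Energy Balances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Glushchenko and Lastochkin for composite adaptive control of a robot under an unknown external torque. The assumptions are theirs: the standard Euler--Lagrange properties, an admissible observer gain relative to which the torque rate is square integrable, and independence of the torque from the instrumental variable. Under them the tracking and parametric errors are bounded, and both tend to zero if, in addition, the scalar regressor is not square integrable. The closed loop is treated as a cascade of three blocks, each obeying the same energy balance, so no joint Lyapunov function or comparison system is needed. The argument also shows that the position error tends to zero without the regressor condition. Two formulas of the design are corrected so that the identities stated by its authors hold. One of these corrections is shown to be unnecessary for the observer gains they recommend.
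\end{abstract}

\section{Introduction}

Adaptive control of robots commonly rests on the energy function of Slotine and Li \cite{SL87}. In composite adaptation \cite{SL89}, the estimate is driven both by the tracking error and by the residual of a regression equation. Dynamic Regressor Extension and Mixing (DREM) \cite{DREM} reduces that equation to scalar ones with a common regressor $\Delta$, and replaces persistence of excitation by the condition $\Delta\notin L_2$. Recent composite controllers of this type, for robots without an external torque, can be found in \cite{CP}.

An external torque biases the regression. To remove the bias, Glushchenko and Lastochkin combined DREM with instrumental variables (IV) and averaging \cite{IV}, and then applied the procedure to robots together with a high-gain torque observer \cite{GL}. Their main result, Theorem~2 of \cite{GL}, assumes Properties 1--4 and condition \textbf{C1} below. It states that the tracking and parametric errors are bounded, and that they vanish asymptotically if also $\Delta\notin L_2$.

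The only proof known to us is the original one. It joins the robot, the estimator and the observer in a weighted Lyapunov function, bounds three cross terms with separate tuning constants, and takes the minimum of three decay rates. It then invokes a comparison principle and quoted results on the regression perturbation, on a scalar differential equation and on stable filters.

The proof below uses the fact that the observer error does not depend on the motion of the robot. The closed loop is therefore a cascade:
\[
\text{observer error}\ \longrightarrow\ \text{filtered tracking error and parametric error}\ \longrightarrow\ \text{position error}.
\]
Each block satisfies a balance $\dot V=2\xi^\top(d-\xi)$, and so turns a square integrable input $d$ into a square integrable output $\xi$. \emph{The theorem follows from three applications of this fact and one integration by parts.} Under the same assumptions, the proof also gives global existence of solutions, and convergence of the position error without the condition $\Delta\notin L_2$.

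The ingredients are classical. The estimate in Lemma~\ref{lem} is the usual $L_2$ bound for output strictly passive systems \cite[Ch.~6]{Kh}. Its limit argument is a deterministic form of that of Robbins and Siegmund \cite{RS}, and its conclusion is close to the scalar lemma quoted in \cite{GL,IV}; see also \cite{Ar}. The observer is of the generalized momentum type \cite{DM}. The error equations and the bound in Proposition~\ref{p2} are due to \cite{GL,IV} and are derived again here. Our contribution is the reduction of the whole analysis to a single balance. Remark~\ref{r:print} records the corrections made to the printed design.

Section 2 states the assumptions, Section 3 contains the controller and the proof, Section 4 treats an example, and Section 5 concludes. The Appendix concerns a filter gain as printed in \cite{GL} and is not used in the main proof.

\medskip\noindent\textbf{Notation.} $\|\cdot\|$ is the Euclidean or spectral norm (another matrix norm would only change constants), and $\operatorname{adj}$ is the adjugate. We write $f\in L_p$ if $\|f\|^p$ has a finite integral over the whole time interval under consideration. The initial time is $t_0\ge0$, and signals under a sliding window integral are zero before $t_0$.

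\section{Problem Statement}

The robot is described by
\begin{equation}\label{plant}
M(q)\ddot q+C(q,\dot q)\dot q+F(\dot q)+G(q)=\tau+\tau_d,\qquad q\in\R^n,
\end{equation}
where $q,\dot q$ are measured, $\tau$ is the control and $\tau_d(t)$ is an unknown bounded torque. As is implicit in \cite{GL}, $M$ is continuously differentiable, the regressors below are continuous, $\tau_d$ is locally absolutely continuous, and the reference $q_d$ is of class $C^2$. The following properties are assumed.

\begin{property}
There are an unknown constant $\theta\in\R^{n_\theta}$ and known regressors such that, for all $b\in\R^n$,
\[
\Phi_M^\top(q,b)\theta=M(q)b,\qquad \Phi_C^\top(q,\dot q,b)\theta=C(q,\dot q)b,\qquad \Phi_{\partial M}^\top(q,\dot q,b)\theta=\dot M(q)b,
\]
and $\Phi_F^\top(\dot q)\theta=F(\dot q)$, $\Phi_G^\top(q)\theta=G(q)$. We put
$\Phi(q,\dot q,v,\dot v)=\Phi_M(q,\dot v)+\Phi_C(q,\dot q,v)+\Phi_F(\dot q)+\Phi_G(q)$.
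\end{property}

\begin{property}
$M=M^\top$ and $\underline m I\le M(q)\le\overline m I$ for constants $0<\underline m\le\overline m$.
\end{property}

\begin{property}
$b^\top(\dot M-2C)b=0$ for all $b\in\R^n$.
\end{property}

\begin{property}
A positive $C^1$ function $\mu$ on $[t_0,\infty)$ and a constant $\delta_\mu\in(0,1)$ are known such that
\begin{enumerate}
\item[\textbf{4.1)}] $\lambda:=\dot\tau_d/\mu\in L_2$;
\item[\textbf{4.2)}] for some $\rho,\delta_\rho>0$ and some positive function $\mu_{\rm LB}\notin L_1$,
\[
(\rho-\delta_\mu^{-1})\mu+\rho\dot\mu/\mu-\rho\delta_\rho^{-1}\ge\mu_{\rm LB}\qquad\text{for all }t\ge t_0.
\]
\end{enumerate}
\end{property}

The goal is that the errors $e=q_d-q$ and $\tth=\theta-\hat\theta$ tend to zero, where $\hat\theta$ is the estimate of $\theta$.

\begin{remark}
Dividing 4.2 by $\rho$ and discarding $\mu_{\rm LB}$ gives
\begin{equation}\label{a}
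a:=\mu+\dot\mu/\mu\ \ge\ c\,(1+\mu),\qquad c:=\min\{(\rho\delta_\mu)^{-1},\delta_\rho^{-1}\}>0.
\end{equation}
No other consequence of 4.2 will be used.
\end{remark}

\section{Main Result}

Sections 3.1 and 3.2 recall the design of \cite{GL} and derive its error equations. The theorem is stated and proved in Section 3.3.

\subsection{Control Law and Error Equations}

Fix $\alpha>0$ and a diagonal matrix $K>0$. Set
\[
r=\dot e+\alpha e,\qquad v=\dot q_d+\alpha e,\qquad D=K+\delta_\mu\mu I,\qquad \Phi=\Phi(q,\dot q,v,\dot v),
\]
and $N=\Phi-\Phi_C(q,\dot q,r)+\Phi_{\partial M}(q,\dot q,r)$. The controller uses three filters with zero initial states:
\begin{equation}\label{filters}
\dot\Phi_f=\mu(N-\Phi_f),\qquad \dot u_f=\mu(-\tau-u_f),\qquad \dot\Phi_{Mf}=a\big(\Phi_M(q,r)-\Phi_{Mf}\big).
\end{equation}
The control law is
\begin{equation}\label{control}
\tau=Dr+\Pi^\top\hat\theta-u_f,\qquad \Pi=\mu\big(\Phi_M(q,r)-\Phi_{Mf}\big)+\Phi-\Phi_f .
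\end{equation}

\begin{proposition}\label{p1}
Under Property 1, along every solution of \eqref{plant}, \eqref{filters}, \eqref{control} there is a locally absolutely continuous signal $g$ such that
\begin{align}
\dot g&=-ag-\lambda,\label{g}\\
M\dot r+Cr&=-Dr+\Pi^\top\tth+\mu g.\label{r}
\end{align}
\end{proposition}

\begin{proof}
Put $f=-\tau_d$ and $x=Mr$. Since $r=v-\dot q$, equation \eqref{plant} gives
\begin{equation}\label{open}
M\dot r+Cr=\Phi^\top\theta-\tau+f,\qquad\text{hence}\qquad \dot x=N^\top\theta-\tau+f .
\end{equation}
Let $x_f=\Phi_{Mf}^\top\theta$ and $\chi=\mu(x-x_f)$. From $\dot x_f=a(x-x_f)$ and $\mu a=\mu^2+\dot\mu$ we get $\dot\chi=\mu(\dot x-\chi)$. Thus $\chi$, $\Phi_f^\top\theta$ and $u_f$ are outputs of the same linear filter, with inputs $\dot x$, $N^\top\theta$ and $-\tau$. By \eqref{open},
\[
\hat f:=\chi-\Phi_f^\top\theta-u_f\qquad\text{satisfies}\qquad \dot{\hat f}=\mu(f-\hat f).
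\]
Differentiating $g:=(f-\hat f)/\mu$ now gives \eqref{g}. Substituting \eqref{control} and $\Phi^\top\theta=\Pi^\top\theta-\hat f-u_f$ into \eqref{open} gives \eqref{r}.
\end{proof}

\subsection{Composite Adaptation}

Fix $l,T>0$ and $p\ge1$. Let $\sigma(t)=t^p-t_0^p+\sigma_0$, where $\sigma_0>0$ and $\sigma_0\ge t_0^p$; this weight is denoted by $F(t)$ in \cite{GL}. With zero initial states, define
\begin{gather*}
\dot z=l(\tau-z),\qquad \dot\varphi=l\big(\Phi(q,\dot q,\dot q,\ddot q)-\varphi\big),\qquad \dot\zeta=l\big(\Phi(q_d,\dot q_d,\dot q_d,\ddot q_d)-\zeta\big),\\
\dot Y=\frac{\dot\sigma}{\sigma}\Big(\int_{t-T}^t\zeta z\,ds-Y\Big),\qquad
\dot\Psi=\frac{\dot\sigma}{\sigma}\Big(\int_{t-T}^t\zeta\varphi^\top ds-\Psi\Big).
\end{gather*}
Here $\zeta$ is the instrumental variable, and $\varphi$ can be realized without measuring $\ddot q$ \cite{SL89}. Normalization and mixing produce
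\begin{equation}\label{mix}
\bar\Psi=\frac{\Psi}{1+\|\Psi\|},\qquad \Delta=\det\bar\Psi,\qquad \Y=\operatorname{adj}(\bar\Psi)\,\frac{Y}{1+\|\Psi\|}.
\end{equation}
Since $\|\bar\Psi\|<1$, we have $|\Delta|\le1$ and $\|\operatorname{adj}\bar\Psi\|\le1$. For $\Gamma=\Gamma^\top>0$ and $\gamma>0$, the adaptation law is
\begin{equation}\label{adapt}
\dot{\hat\theta}=\Gamma\big(\Pi r+\gamma\Delta(\Y-\Delta\hat\theta)\big).
\end{equation}
In terms of $\W:=\Y-\Delta\theta$, it reads
\begin{equation}\label{th}
\Gamma^{-1}\dot{\tth}=-\Pi r-\gamma\Delta(\Delta\tth+\W).
\end{equation}

By \eqref{plant}, the residual $w=z-\varphi^\top\theta$ obeys $\dot w=l(-\tau_d-w)$, $w(t_0)=0$. Hence $\zeta$ and $w$ are determined on $[t_0,\infty)$ by $q_d$ and $\tau_d$ alone. The two conditions of \cite{GL} are:
\begin{enumerate}
\item[\textbf{C1)}] $J(t):=\int_{t_0}^t\zeta w\,ds$ is bounded on $[t_0,\infty)$;
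\item[\textbf{C2)}] $\Delta\notin L_2$.
\end{enumerate}
In \cite{GL}, \textbf{C1} is imposed on each scalar product separately, which implies the form above.

\begin{proposition}\label{p2}
If \textbf{C1} holds, then $\|\W\|\le 2T\sup\|J\|\cdot\dot\sigma/\sigma$. In particular, $\W\in L_2$.
\end{proposition}

\begin{proof}
Let $H(t)=\int_{t-T}^tJ\,ds$, so that $\|H\|\le h:=T\sup\|J\|$, $H(t_0)=0$ and $\dot H=\int_{t-T}^t\zeta w\,ds$. The signal $W=Y-\Psi\theta$ satisfies $\frac{d}{dt}(\sigma W)=\dot\sigma\dot H$ and $W(t_0)=0$. Integrating by parts and using $\dot\sigma,\ddot\sigma\ge0$,
\[
\sigma\|W\|=\Big\|\dot\sigma H-\int_{t_0}^t\ddot\sigma H\,ds\Big\|\le2h\dot\sigma .
\]
By \eqref{mix}, $\W=\operatorname{adj}(\bar\Psi)W/(1+\|\Psi\|)$, so $\|\W\|\le\|W\|$. Finally, $\dot\sigma/\sigma$ is continuous on $[t_0,\infty)$ and is at most $p/t$.
\end{proof}

\begin{remark}\label{r:print}
Two formulas above differ from the printed ones. Each change is needed for an identity asserted and used in \cite{GL}.
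\begin{enumerate}
\item[\textit{i})] Equation (7) of \cite{GL} requires $\Phi_{Mf}^\top\theta=x_f$. There $x_f$ is filtered with gain $a$, whereas $\Phi_{Mf}$ is printed with gain $\mu$. We use $a$ for both. The Appendix proves the theorem with the printed gain too, provided $\dot\mu/\mu^2\to0$. This covers the constant and affine weights recommended in \cite{GL}. For other weights we make no claim about the printed gain.
\item[\textit{ii})] The regression (17) of \cite{GL} requires that $Y$, like $\Psi$, be divided by $1+\|\Psi\|$. This factor is restored in \eqref{mix}.
\end{enumerate}
Also, $\Pi r$ in \eqref{adapt} is the dimensionally correct form of the printed $\Pi^\top r$, and integrals said in \cite{GL} to be finite for all $t$ are understood to be bounded in $t$.
\end{remark}

\subsection{Stability Analysis}

The following statement contains Theorem 2 of \cite{GL}, read as in Remark~\ref{r:print}.

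\begin{theorem}\label{main}
Let Properties 1--4 hold, and let \eqref{plant} be driven by \eqref{control} and \eqref{adapt} with the filters defined above. For arbitrary $q(t_0)$, $\dot q(t_0)$ and $\hat\theta(t_0)$:
\begin{enumerate}
\item[\textbf{1.}] Under \textbf{C1}, every maximal solution is defined on $[t_0,\infty)$, the errors $e$, $\dot e$, $\tth$ are bounded, and $e(t)\to0$.
\item[\textbf{2.}] Under \textbf{C1} and \textbf{C2}, the errors $e$, $\dot e$, $\tth$ all tend to zero.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem}
Let $V\ge0$ be locally absolutely continuous on $[t_0,t_*)$, $t_*\le\infty$, and let
\[
\dot V=2\xi^\top(d-\xi)\quad\text{a.e.},\qquad \xi\text{ continuous},\qquad d\in L_2 .
\]
\begin{enumerate}
\item[\textit{i})] Then $V$ is bounded and $\xi\in L_2$.
\item[\textit{ii})] If $t_*=\infty$ and $\kappa V\le k\|\xi\|^2$ for a constant $k$ and a continuous $\kappa\ge0$ with $\kappa\notin L_1$, then $V(t)\to0$.
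\end{enumerate}
\end{lemma}

\begin{proof}
Integrating $\dot V=\|d\|^2-\|\xi\|^2-\|d-\xi\|^2\le\|d\|^2-\|\xi\|^2$ gives (\textit{i}). Consequently $\dot V\in L_1$, so $V$ has a limit. If the limit were positive, then $\kappa\le k\|\xi\|^2/V$ for large $t$ would give $\kappa\in L_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{1.} Take a maximal solution, defined on $[t_0,t_*)$. We apply Lemma~\ref{lem}(\textit{i}) to the three blocks in turn.

\smallskip\emph{Observer.} By \eqref{g}, the balance holds with
\[
V_1=\|g\|^2,\qquad \xi_1=\sqrt a\,g,\qquad d_1=-\lambda/\sqrt a .
\]
Here $d_1\in L_2$ by 4.1 and \eqref{a}. So $\xi_1\in L_2$, and \eqref{a} gives $\sqrt\mu\,g\in L_2$.

\smallskip\emph{Robot and estimator.} Let $V_2=r^\top Mr+\tth^\top\Gamma^{-1}\tth$. By \eqref{r}, \eqref{th} and Property 3, the terms containing $\Pi$ cancel, and
\[
\dot V_2=2r^\top(\mu g-Dr)-2\gamma\Delta\tth^\top(\W+\Delta\tth).
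\]
This is the balance with
\[
\xi_2=\begin{bmatrix}D^{1/2}r\\ \sqrt\gamma\,\Delta\tth\end{bmatrix},\qquad
d_2=\begin{bmatrix}\mu D^{-1/2}g\\ -\sqrt\gamma\,\W\end{bmatrix}.
\]
Since $\|d_2\|^2\le\delta_\mu^{-1}\mu\|g\|^2+\gamma\|\W\|^2$, the previous step and Proposition~\ref{p2} give $d_2\in L_2$. Hence $r$ and $\tth$ are bounded. Also $r\in L_2$, because $D\ge K$.

\smallskip\emph{Position.} Since $\dot e=r-\alpha e$, the balance holds with
\[
V_3=\|e\|^2,\qquad \xi_3=\sqrt\alpha\,e,\qquad d_3=r/\sqrt\alpha\in L_2 .
\]
Hence $e$ and $\dot e$ are bounded.

\smallskip
Suppose that $t_*<\infty$. These bounds make $q,\dot q,v,\dot v,\hat\theta$ bounded on $[t_0,t_*)$, and then $\Phi_f,\Phi_{Mf},\Pi$ are bounded by \eqref{filters}. As $\dot u_f=-\mu(Dr+\Pi^\top\hat\theta)$, so are $u_f$, $\tau$ and $\ddot q$. The remaining states come from linear filters with bounded inputs. The solution therefore extends beyond $t_*$, a contradiction. Thus $t_*=\infty$, and Lemma~\ref{lem}(\textit{ii}), applied to $V_3$ with $\kappa=1$, gives $e\to0$.

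\smallskip\textbf{2.} Since $|\Delta|\le1$ and $D\ge K$, there is a constant $k$ with
\[
\Delta^2V_2\le\overline m\|r\|^2+\|\Gamma^{-1}\|\,\Delta^2\|\tth\|^2\le k\|\xi_2\|^2 .
\]
By \textbf{C2}, Lemma~\ref{lem}(\textit{ii}) applies with $\kappa=\Delta^2$, so $V_2\to0$. Hence $r\to0$, $\tth\to0$ and $\dot e=r-\alpha e\to0$.
\end{proof}

\begin{remark}
The proof in \cite{GL} needs the minimum of three decay rates to be nonintegrable, which does not follow merely from the nonintegrability of each. Its last step also assumes that this minimum has a positive essential infimum, which \textbf{C2} does not provide. Both steps can be repaired, but neither arises above.
\end{remark}

\begin{remark}
The proof uses Property 4 only through \eqref{a} and $\lambda/\sqrt a\in L_2$. For instance, if $\dot\tau_d$ is bounded, the gain $\mu=(1+t)^\beta$ may be used for any $\beta>1/3$. For a sinusoidal torque, 4.1 would require $\beta>1/2$.
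\end{remark}

\section{Illustrative Example}

For the two-link arm simulated in \cite[Section 4]{GL}, the first part of the theorem can be applied without numerical evidence. Take $t_0=0$. In that example $\mu=t+15$, $\delta_\mu=0.8$, the reference has period $L=20\pi$, and the components of $\tau_d$ are sinusoids with frequencies $\omega\in\{0.5\pi,\,0.05\pi\}$. The arm has Properties 1--3. Property 4.1 holds because $\lambda=O(1/t)$, and 4.2 holds with $\rho=2$ and $\delta_\rho=\mu_{\rm LB}=1$.

Up to exponentially decaying terms, $\zeta$ is a continuous $L$-periodic function $Z$, and the components of $w$ are sinusoids with the above frequencies. For every positive integer $m$,
\[
\int_0^{mL}Z(s)\exp(\mathrm i\omega s)\,ds=\int_0^{L}Z(s)\exp(\mathrm i\omega s)\,ds\ \sum_{j=0}^{m-1}\exp(\mathrm i\omega Lj).
\]
The sum is bounded in $m$, since $\omega L\in\{10\pi^2,\pi^2\}$ is not an integer multiple of $2\pi$. So \textbf{C1} holds, and therefore $e\to0$ and $\tth$ is bounded for all initial conditions. By the Appendix, the same is true with the printed filter gain. We do not verify \textbf{C2} for this example.

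\section{Conclusion}

The stability theorem of \cite{GL}, with the corrections of Remark~\ref{r:print}, has been derived from one energy balance applied along a cascade. Properties 1--4 and \textbf{C1} give bounded errors and asymptotic position tracking. Condition \textbf{C2} enters only at the last step, where it forces the limit of the Slotine--Li energy to be zero.

\appendix
\section*{Appendix. The Printed Filter Gain}

\begin{proposition}
Theorem~\ref{main} remains true with $\mu$ in place of $a$ in the last filter of \eqref{filters}, provided that $\nu:=\dot\mu/\mu^2\to0$.
\end{proposition}

\begin{proof}
Keep the definitions from the proof of Proposition~\ref{p1}. Now $\dot x_f=\mu(x-x_f)$, so $\dot\chi=\mu(\dot x-\chi)+\dot\mu(x-x_f)$. Equations \eqref{r} and \eqref{th} are unchanged, and \eqref{g} becomes
\[
\dot g=-ag-\lambda-\nu\mu(x-x_f).
\]
It suffices to show that $\sqrt\mu\,g\in L_2$ on $[t_0,t_*)$, since the rest of the proof then applies unchanged. The inequality $2\xi^\top(d-\xi)\le\|d\|^2-\|\xi\|^2$, together with \eqref{a} and $\|x\|\le\overline m\|r\|$, gives
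\begin{align*}
\tfrac{d}{dt}\|g\|^2&\le-c\mu\|g\|^2+2\|\lambda\|^2/a+2c^{-1}\nu^2\mu\|x-x_f\|^2,\\
\tfrac{d}{dt}\|x_f\|^2&\le-\mu\|x_f\|^2+\overline m^{\,2}\mu\|r\|^2,\\
\dot V_2&\le-\delta_\mu\mu\|r\|^2+\delta_\mu^{-1}\mu\|g\|^2+\gamma\|\W\|^2 .
\end{align*}
Set
\[
S=V_2+\frac{2}{c\delta_\mu}\|g\|^2+\frac{\delta_\mu}{2\overline m^{\,2}}\|x_f\|^2,\qquad R=\|r\|^2+\|g\|^2+\|x_f\|^2 .
\]
For some positive constants $c_0,c_1,c_2$ and a nonnegative $\epsilon\in L_1$, we obtain
\[
R\le c_0S,\qquad \dot S\le-(c_1-c_2\nu^2)\mu R+\epsilon .
\]
In particular $\dot S\le c_0c_2\nu^2\mu S+\epsilon$, so Gronwall's inequality bounds $S$ on every bounded subinterval of $[t_0,t_*)$. This settles the case $t_*<\infty$. If $t_*=\infty$, integrate from a time after which $c_2\nu^2\le c_1/2$. This gives $\mu R\in L_1$, and hence $\sqrt\mu\,g\in L_2$.
\end{proof}

\end{document}
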